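\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,booktabs,fullpage}
\newcommand{\bv}{\boldsymbol{v}}

\title{Counting best reply cycles by counting fixed points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players who take turns best responding to each other end up either at a pure Nash equilibrium or on a cycle. Pangallo, Heinrich and Farmer gave a recursive formula for the probability of each possible list of such attractors in two-player games with $N$ moves per player and independent, identically and continuously distributed payoffs. Here we give a simpler proof of their formula, for every $N$ and every list, and obtain it in closed form. The proof rests on one observation: in this ensemble, the probability that a set of moves contains an attractor equals the expected number of pure equilibria in that set. The reason is that a random permutation has one fixed point on average. The closed form needs no induction, inclusion--exclusion or enumeration of trees. A short separate calculation shows that it equals the original recursive expression.
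\end{abstract}

A deterministic process with finitely many states must eventually repeat itself. When two players take turns choosing best replies, the repetition is either an equilibrium or an endless chase around a cycle. How often does each occur? Pangallo, Heinrich and Farmer \cite{phf} answered this for random games with independent payoffs. Their main analytical result is the exact probability that a game has prescribed numbers of fixed points and of cycles of each length.

It is easy to count the ways to lay out the prescribed attractors. The difficulty is to ensure that the remaining moves create no others. Ref.~\cite{phf} handles this with a recursion in two variables, which subtracts unwanted attractors and corrects for multiple counting at each depth. Alternatively, the remaining moves can be viewed as a rooted forest in a complete bipartite graph, and such forests can be counted with the matrix-tree theorem.

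Here we replace this step by a single expectation, computed in two ways. If a set of moves contains any attractors at all, then it contains exactly one fixed point on average. The probability of an unwanted attractor is therefore the expected number of unwanted fixed points, which can be written down at once.

Our contribution is the proof, since the closed form also follows from classical enumeration. The best replies form a random bipartite mapping, for which Jaworski \cite{jaworski} found the distributions of the numbers of cyclic points and components. Wiese and Heinrich \cite{wh} obtained the closed form for games without cycles from an enumeration by Austin \cite{austin}. Heinrich et al.\ \cite{heinrich} analyzed the trajectory from a single initial condition, and Karelas, Lugosi and Zhang \cite{klz} proved limit laws for cycle counts.

The closest arguments concern a single random mapping and Cayley's tree formula. Hao, He, Li and Wu \cite{hao} computed by strong induction the probability that a random partial mapping has a cycle (see also Burtin \cite{burtin}). They remarked that the answer equals the expected number of fixed points. We prove the two-player version of this equality directly, so that it becomes the source of the formula. To do so we rearrange the cyclic part of a mapping and leave the rest alone, a classical device that underlies Joyal's bijection \cite{joyal}. Other short treatments of a single mapping use a step-by-step exploration \cite{cp} or a Pr\"ufer-type code \cite{bbwy}. We use none of these results in the proofs.

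\section*{Results}

\subsection*{Best reply structure}

Two players, Row and Column, have $N\ge1$ moves each, which we call rows and columns. All $2N^2$ payoffs are drawn independently from one continuous distribution. This includes the uncorrelated Gaussian ensemble, $\Gamma=0$, of Ref.~\cite{phf}.

For each move $x$, let $b(x)$ be the opponent's best reply, which is almost surely unique. Replies to different moves are determined by disjoint sets of payoffs. The $2N$ replies are therefore independent, and by symmetry each is uniform over $N$ possibilities. Table~\ref{tab} collects the terms we use, following Ref.~\cite{phf}.

\begin{table}[ht]
\centering\small
\caption{Terminology}\label{tab}
\begin{tabular}{lp{10.3cm}}
\toprule
Configuration & The map $b$. All $N^{2N}$ configurations are equally likely.\\
Attractor of length $k$ & A loop $i_1\to j_1\to i_2\to\dots\to i_k\to j_k\to i_1$ of $b$ through $k$ distinct rows and $k$ distinct columns.\\
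Fixed point & An attractor of length one, i.e.\ a pure Nash equilibrium.\\
Cycle & An attractor of length at least two.\\
Best reply vector & $\bv=(n_N,\dots,n_1)$, where $n_k$ counts the attractors of length $k$.\\
\bottomrule
\end{tabular}
\end{table}

Each move has only one reply, so different attractors are disjoint. We want the probability $\rho(\bv)$ that the best reply vector equals $\bv$. We write
\[
m=\sum_k k\,n_k,\qquad z_{\bv}=\prod_k k^{n_k}\,n_k!,\qquad (N)_m=N(N-1)\cdots(N-m+1).
\]
Thus $m$ is the number of moves per player that lie on attractors.

\subsection*{Analytical approach}

An example shows the idea. Suppose that the attractors occupy three rows and three columns. Keep Column's replies, and let Row's replies to these columns run through all six matchings with the three rows. The same moves remain on attractors, and the numbers of fixed points are $3,1,1,1,0,0$. Their average is one. The same happens for any positive number of rows, which gives the following identity.

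\medskip
\noindent\textbf{Lemma.} \emph{If $S$ is a given set of $n$ rows and $n$ columns, then}
\begin{equation}
\Pr(S\text{ contains an attractor})=\mathbb E(\text{number of fixed points in }S)=\frac{n^2}{N^2}.
\label{key}
\end{equation}

\noindent\emph{Proof.} Each of the $n^2$ row--column pairs in $S$ is a fixed point with probability $1/N^2$. This gives the second equality.

Let $K$ be the union of the attractors contained in $S$. If $K$ is empty, $S$ has no fixed point. Otherwise $K$ has $r\ge1$ rows and $r$ columns, and Row's replies match these columns one-to-one with these rows. Replace this matching by any of the $r!$ possible ones, keeping all other replies. This leaves $K$ unchanged. Indeed, $b$ still permutes $K$, so $K$ is still a union of attractors, while loops that avoid $K$ involve no altered reply.

The configurations with $K\neq\emptyset$ thus split into classes, whose members differ only in this matching. A row $i\in K$ is on a fixed point exactly when column $b(i)$ is matched to $i$, which happens in a fraction $1/r$ of the class. So in every class the average number of fixed points in $S$ is $r\cdot(1/r)=1$. The expectation in Eq.~\eqref{key} is therefore $\Pr(K\ne\emptyset)$. \hfill$\square$

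\medskip
It remains to lay out the prescribed attractors.

\medskip
\noindent\textbf{Theorem.} \emph{In the ensemble above, for every $N\ge1$ and every vector $\bv$ with $m\le N$,}
\begin{equation}
\rho(\bv)=\frac{(N)_m^2}{z_{\bv}\,N^{2m}}\left(1-\frac{(N-m)^2}{N^2}\right).
\label{main}
\end{equation}

\noindent\emph{Proof.} List $m$ distinct rows and $m$ distinct columns, in one of $(N)_m^2$ ways. Cut both lists into consecutive blocks with the lengths prescribed by $\bv$, longest first. Read each pair of blocks as a loop $i_1\to j_1\to\dots\to i_k\to j_k\to i_1$. Every family of disjoint loops of type $\bv$ arises $z_{\bv}$ times, because a loop of length $k$ can start at any of its $k$ rows and loops of equal length can come in any order. So there are $(N)_m^2/z_{\bv}$ families.

A given family is present with probability $N^{-2m}$. It is the complete set of attractors exactly when, in addition, the other $N-m$ rows and $N-m$ columns contain no attractor. This event depends only on the replies to those other moves, so it is independent of the first. By the Lemma its probability is $1-(N-m)^2/N^2$. Summing over families gives Eq.~\eqref{main}. \hfill$\square$

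\medskip
Eq.~\eqref{main} is the formula of Ref.~\cite{phf} with the recursion solved, as we verify in Materials and Methods. For instance, one fixed point and one 2-cycle in a game with $N=4$ give $m=3$, $z_{\bv}=2$ and
\[
\rho=\frac{24^2}{2\cdot4^6}\cdot\frac{15}{16}\approx0.066 .
\]
For $N=11$ with $n_3=1$ and $n_2=n_1=2$, we have $m=9$, $z_{\bv}=48$ and $\rho\approx1.44\cdot10^{-6}$. Both values agree with the worked examples in Ref.~\cite{phf}.

\subsection*{Variation with the number of moves}

Put $q_m=(N)_m^2/N^{2m}$, so that $q_0=1$ and $q_m=0$ for $m>N$. Since $q_{m+1}=q_m(1-m/N)^2$, the Theorem reads
\begin{equation}
\rho(\bv)=\frac{q_m-q_{m+1}}{z_{\bv}}.
\label{perm}
\end{equation}
The cutting argument above, applied to a single list, shows that $1/z_{\bv}$ is the probability that a uniform permutation of $m$ objects has cycle type $\bv$. This is Cauchy's formula. A best reply vector can therefore be sampled by drawing $m$ with probability $q_m-q_{m+1}$ and taking the cycle type of a uniform permutation of that size.

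The ensemble averages studied in Ref.~\cite{phf} become single sums. Let $\mathcal F_N$ be the mean of $1-n_1/m$, the share of cycles among the moves on attractors. Then, with limits taken as $N\to\infty$ and $k\geq1$ fixed,
\begin{align}
\Pr(\text{no cycles})&=\sum_{m=1}^N\frac{q_m-q_{m+1}}{m!}\;\sim\;\frac{2e}{N},\label{acyclic}\\
1-\mathcal F_N&=\sum_{m=1}^N\frac{q_m-q_{m+1}}{m}\;\sim\;\sqrt{\frac{\pi}{N}},\label{share}\\
\Pr(n_k=0)&=\sum_{j\ge0}\frac{(-1)^j\,q_{jk}}{k^j\,j!}\;\longrightarrow\;e^{-1/k}.\label{nok}
\end{align}
The derivations are in Materials and Methods. At $N=30$ the sums give $0.16$ for games without cycles, $\mathcal F_N=0.70$, and $0.36$ for games without fixed points, as reported in Ref.~\cite{phf}.

The sum in Eq.~\eqref{acyclic} appears in Ref.~\cite{wh}. The rate in Eq.~\eqref{share} is the one found in Ref.~\cite{heinrich} for the probability that best reply dynamics converges. The limit in Eq.~\eqref{nok} is known from Ref.~\cite{ggn} for $k=1$ and appears in Ref.~\cite{klz} for all $k$. It shows that an attractor of length $k$ is present with limiting probability $1-e^{-1/k}$, which Ref.~\cite{phf} approximated by $2/(2k+1)$.

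\section*{Discussion}

Ruling out attractors seems to require control over loops of all lengths and over their joint occurrence. The Lemma shows that with independent payoffs it is enough to count the shortest ones. A configuration with a long cycle and no fixed point is missed by this count, but other members of its class have several fixed points and make up the difference exactly.

The first equality in Eq.~\eqref{key} uses only one property of the ensemble: permuting Row's replies among the columns, with Column's replies held fixed, does not change the probability of a configuration. It therefore also holds for rectangular games and non-uniform replies whenever this symmetry is present.

Correlated payoffs can break the symmetry. If the two players receive identical payoffs, each cell is a fixed point with probability $1/(2N-1)$. The expected number of fixed points then exceeds one for $N\ge2$, so it cannot be a probability. The findings of Ref.~\cite{phf} on correlated payoffs and on other learning algorithms come from simulations, and we make no claim about them.

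\section*{Materials and Methods}

\subsection*{Agreement with the recursive formula}

Eqs.~(1)--(3) of the arXiv version of Ref.~\cite{phf} define
\[
f(n,k)=\binom nk^2k!\,(k-1)!,\qquad
g_N(n,d)=N^{2n}-\frac1{d+1}\sum_{k=1}^n f(n,k)\,g_N(n-k,d+1),
\]
and state that
\begin{equation}
\rho(\bv)=\left(\prod_{k=1}^N\prod_{j=1}^{n_k}\frac{f\big(N-\sum_{l>k}l\,n_l-(j-1)k,\;k\big)}{j}\right)\frac{g_N(N-m,0)}{N^{2N}}.
\label{phf}
\end{equation}
We check that the right-hand sides of Eqs.~\eqref{main} and \eqref{phf} are equal. Since $f(n,k)=n!^2/\big(k\,(n-k)!^2\big)$, the product, read in order of decreasing $k$ and increasing $j$, telescopes to $(N)_m^2/z_{\bv}$. For the last factor, introduce the formal power series
\[
G_d=\sum_{n\ge0}g_N(n,d)\frac{x^n}{n!^2},\qquad
B=\sum_{n\ge0}N^{2n}\frac{x^n}{n!^2},\qquad
L=\sum_{k\ge1}\frac{x^k}{k}=-\log(1-x).
\]
The recursion says that $G_d=B-L\,G_{d+1}/(d+1)$. As $L$ has no constant term, repeated substitution gives $G_0=Be^{-L}=(1-x)B$. Comparing coefficients,
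\[
g_N(n,0)=N^{2n}\left(1-\frac{n^2}{N^2}\right).
\]
Setting $n=N-m$ turns Eq.~\eqref{phf} into Eq.~\eqref{main}, so the Theorem proves Eq.~\eqref{phf} in full.

\subsection*{Frequency of cycles and fixed points}

A uniform permutation of $m\ge1$ objects is the identity with probability $1/m!$ and has one fixed point on average. With Eq.~\eqref{perm}, these facts give the sums in Eqs.~\eqref{acyclic} and \eqref{share}. By the count in the proof of the Theorem, the expected number of sets of $j$ attractors of length $k$ is $q_{jk}/(k^jj!)$. Inclusion--exclusion then gives the sum in Eq.~\eqref{nok}.

\subsection*{Asymptotic frequencies}

All three limits follow by dominated convergence. For fixed $m$ we have $0\le q_m\le1$ and $q_m\to1$, which gives Eq.~\eqref{nok}. Next, $N(q_m-q_{m+1})=q_m\,m\,(2-m/N)$ lies between $0$ and $2m$ and tends to $2m$. Since $\sum_{m\ge1}2m/m!=2e$, this gives Eq.~\eqref{acyclic}.

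Finally, write $m(t)=\lceil t\sqrt N\rceil$. Then
\[
\sqrt N\,(1-\mathcal F_N)=\int_0^\infty q_{m(t)}\left(2-\frac{m(t)}N\right)dt .
\]
From $q_m=\prod_{i=0}^{m-1}(1-i/N)^2\le e^{-m(m-1)/N}$, the integrand lies between $0$ and $2e^{t-t^2}$ and tends to $2e^{-t^2}$. The integral therefore tends to $\sqrt\pi$, which gives Eq.~\eqref{share}.

\end{document}
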